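Claude

*Autonomous unpublished manuscript*

*Mathematics*

# Conditional Densities of Chain-Dependent Observations: a Kesten–Stigum Bound, and the Exact Threshold and $L_1$ Accuracy for Two Symmetric States

**Observations controlled by an unobserved regular finite Markov chain are considered. The marginal density is uniform, the conditional densities are unknown histograms with $M$ cells, and the sample size is $n\sim\kappa M$. The transition matrix and the Gram matrix of the densities, taken as known, determine an explicit number $\Lambda$. For $\kappa\Lambda>1$ the dependence is detected, and a function separating the conditional densities is found, in polynomial time. For a symmetric two-state chain neither task is possible when $\kappa\Lambda<1$. For any chain with $\Lambda>0$ the bound $1/\Lambda$ is asymptotically exact as the densities are shrunk towards the marginal. For a symmetric two-state chain and densities with values $1\pm\delta$, the limit of the minimax $L_1$ risk is determined for every $\kappa$.**

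*Markov chain, sequence with chain dependence, conditional density, minimax risk, Kesten–Stigum threshold*

The $L_1$ theory of density estimation from independent samples is presented by L. Devroye and L. Györfi [1]. Z. Kvatadze and B. Pharjiani [2] bounded the $L_1$ error of kernel estimates of the mixture $\sum\pi_jf_j$ for chain-dependent observations. Their argument fixes the trajectory of the controlling chain and splits the sample by states. This raises the question of how finely the densities $f_j$ themselves can be resolved when the trajectory is not observed.

E. Gassiat, A. Cleynen and S. Robin [3] proved that the $f_j$ are identifiable under rank conditions. Rates of estimation were obtained in [4] and, for two states near independence, in [5]. Q. Huang, S. Kakade, W. Kong and G. Valiant [6] showed that a well-conditioned two-state model with $M$ symbols requires a sample of order $M$, both for learning and for testing. J. Sanders, A. Proutière and S.-Y. Yun [7] recovered disjoint supports when $n/M\to\infty$. For Gaussian conditional laws, thresholds for recovering the trajectory were found in [8]. These works do not locate a transition within the range $n\asymp M$. For random graphs with two symmetric communities such a transition is known. It occurs at the Kesten–Stigum bound [9], as predicted in [10] and proved in [11–13], and the optimal accuracy was found in [14, 15]. There the edges are conditionally independent. In a single trajectory, pairs of observations at all distances carry information, and these pairs overlap.

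In the present paper the Kesten–Stigum bound is found, and attained, for every regular finite chain when the marginal density is known. For two symmetric states it is shown to be the exact threshold, and the limiting $L_1$ risk is computed for two-valued densities.

**Definition 1.** Let $\{\xi_t\}$ be a stationary regular (irreducible and aperiodic) Markov chain on $\{1,\dots,r\}$ with transition matrix $P$ and stationary law $\pi$. The observations $X_1,\dots,X_n$ are chain-dependent with conditional densities $f_1,\dots,f_r$ if, given the chain, they are independent and $X_t$ has density $f_{\xi_t}$.

Only the $X_t$ are observed. We assume that $\sum\pi_jf_j=1$ on $[0,1]$. Any known marginal density is reduced to this one by its distribution function. Divide $[0,1]$ into an even number $M$ of equal cells, so that $M$ plays the part of the smoothing coefficient $a_n$ of [2]. Throughout,
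$$M\to\infty,\qquad n/M\to\kappa\in(0,\infty).$$

**Definition 2.** Let $G\ne0$ be a positive semidefinite $r\times r$ matrix with $G\pi=0$. The class $\mathcal F_M(G)$ consists of all collections of densities that are constant on the cells and satisfy $\sum\pi_jf_j=1$ and $\int(f_i-1)(f_j-1)=G_{ij}$.

The matrices $P$ and $G$ are fixed, and known unless stated otherwise. We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\|\cdot\|$ for the operator norm. The letter $c$ denotes positive constants independent of $M$ and of the densities.

Let $d=\operatorname{rank}G$ and choose $\varphi_j\in R^d$ with $\varphi_i^T\varphi_j=G_{ij}$. The map $\varphi_j\mapsto f_j-1$ extends to an isometry, and $0\le f_j\le1/\pi_j$. Hence every member of $\mathcal F_M(G)$ has the form
$$f_j=1+\varphi_j^Tg,\qquad \int g=0,\qquad\int gg^T=I,\qquad |g|\le c. \tag{1}$$
Put
$$C_k=E\varphi_{\xi_0}\varphi_{\xi_k}^T,\qquad \Lambda=\Big\|\sum_{k\ne0}C_k\otimes C_k\Big\|. \tag{2}$$
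Here $C_{-k}=C_k^T$, and $\Lambda$ depends only on $P$ and $G$. For $k\neq0$ the density of $(X_t,X_{t+k})$ is $p_k(x,y)=1+g(x)^TC_kg(y)$.

**Definition 3.** Let $H_0$ be the hypothesis that the $X_t$ are independent and uniform. The dependence is *detectable* if there are tests of $H_0$ against $\mathcal F_M(G)$ whose errors of both kinds tend to zero uniformly. For $\int h^2=1$ put $s(h)=\max_j|\int h(f_j-1)|$. The densities are *separable* if there are estimates $\hat h$ with the following property: for every $\varepsilon>0$ there is $c>0$ such that
$$\liminf_{M\to\infty}\ \inf_{\mathcal F_M(G)}\Pr\{s(\hat h)\ge c\}\ge1-\varepsilon .$$

**Theorem 1.** If $\kappa\Lambda>1$, the dependence is detectable and the densities are separable. Both tasks are solved by randomized algorithms using a number of operations polynomial in $M$.

**Corollary 1.** If computing time is not restricted, there is one sequence of tests, depending on $\kappa$ but not on $r,P,G$, that detects the dependence whenever $\kappa\Lambda>1$.

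In the *symmetric two-state case* the states are $\pm1$, $\pi=(1/2,1/2)$, $E\xi_0\xi_1=\lambda\in(-1,1)$ and $\int(f_\pm-1)^2=\delta^2$, where $0<\delta\le1$. Then
$$f_\pm=1\pm\delta g,\qquad \Lambda=\frac{2\delta^4\lambda^2}{1-\lambda^2}. \tag{3}$$

**Theorem 2.** Put $\gamma=\max_jG_{jj}$. There are $\gamma_0,K>0$, depending only on $P$, for which the following holds. Suppose that either

a) $\gamma\le\gamma_0$ and $\kappa(\Lambda+K\gamma^3)<1$, or

b) the symmetric two-state case holds and $\kappa\Lambda<1$.

Then the sum of the maximal errors of any test stays bounded away from zero, and every estimate $\hat h$ satisfies $\inf_{\mathcal F_M(G)}Es(\hat h)^2=O(M^{-1/2})$.

**Corollary 2.** Let $G=\delta^2G_0$, where the number (2) for $P$ and $G_0$ is positive. As $\delta\to0$, the critical value of $\kappa$ for both tasks is $(1+O(\delta^2))/\Lambda$.

The accuracy above the threshold is expressed through the following operation.

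**Definition 4.** For $a,b\in[0,1]$, let $a\circ b$ take the values $|a\pm b|/(1\pm ab)$ with probabilities $(1\pm ab)/2$. For independent random arguments the operation is applied conditionally. For a random variable $Z\in[0,1]$ put
$$H(Z)=U_1\circ\dots\circ U_\eta,\qquad U_i=\delta\big(|\lambda|Z_i\circ|\lambda|Z_i'\big),\qquad Q(Z)=|\lambda|Z\circ\delta H(Z).$$
Here $\eta$ is Poisson with mean $\kappa$, the $Z_i,Z_i'$ are copies of $Z$, all variables are independent, and $H(Z)=0$ if $\eta=0$. Both $H$ and $Q$ are maps of distributions.

In the symmetric two-state case, let $J$ be the minimum of $\frac12\sum_{j=\pm}\int|\hat f_j-f_j|$ over the two labellings of the states. Let $\mathcal H_M\subset\mathcal F_M(G)$ consist of the pairs $f_\pm=1\pm\delta\sigma$, where $\sigma=1$ on half of the cells and $\sigma=-1$ on the rest.

**Theorem 3.** In the symmetric two-state case the iterates $Q^k(1)$ converge in law to a variable $Z_*$, and
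$$\lim_{M\to\infty}\ \inf_{\hat f}\ \sup_{\mathcal H_M}EJ=\delta\big(1-EH(Z_*)\big). \tag{4}$$
If $\kappa\Lambda\le1$, then $Z_*=0$ and the limit is $\delta$. If $\kappa\Lambda>1$, then $Z_*$ is the unique nonzero fixed point of $Q$ and the limit is smaller than $\delta$. For every $\varepsilon>0$ the limit is attained within $\varepsilon$ by a randomized polynomial-time estimate.

**Corollary 3.** In the symmetric two-state case the trivial estimate $\hat f_\pm=1$ is asymptotically minimax by $L_1$ metric on the whole class $\mathcal F_M(G)$ if and only if
$$2\kappa\delta^4\lambda^2\le1-\lambda^2 .$$

For $\delta=1$, which is the symmetric two-block Markov chain of [7], the threshold is $(1+2\kappa)\lambda^2=1$. For fixed $\delta$, the critical number of observations per cell tends to zero as $|\lambda|\to1$.

We turn to the proofs. Theorem 1 is proved with self-avoiding walks, following L. Massoulié [12] and S. Hopkins and D. Steurer [16]. Our walks alternate between cells and time blocks and carry matrix weights. Points are identified with their cells.

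Take $d\times d$ matrices $W_k$, $k\ne0$, with $W_{-k}=W_k^T$ and $\sum|W_k|<\infty$. Put
$$\mu=\Big\|\sum W_k\otimes C_k\Big\|,\qquad \nu=\Big\|\sum W_k\otimes W_k\Big\|.$$
Assume $\nu>0$, fix $\mu_0>\sqrt{\nu/\kappa}$, and let $L=\lceil2\log M/\log(\kappa\mu_0^2/\nu)\rceil$.

Cut the sample into $N\sim n/B$ blocks of length $B=\lceil\log^2M\rceil$, separated by gaps of length $\lceil\log^{3/2}M\rceil$. The chain mixes geometrically, so the joint law of the blocks differs from the product law by $o(1)$ in variation. We therefore treat the blocks as independent. With $Y_t(x)=M\,\mathrm I_{[X_t=x]}-1$, define
$$A_b(x,y)=\frac1B\sum_{s,t\in b,\ s\ne t}W_{t-s}Y_s(x)Y_t(y),$$
$$T(x,y)=\frac1{M^{L-1}N^L}\sum A_{b_1}(x_0,x_1)\cdots A_{b_L}(x_{L-1},x_L). \tag{5}$$
The last sum runs over paths with distinct cells $x_0=x,x_1,\dots,x_L=y$ and distinct blocks $b_1,\dots,b_L$.

Put $w_k=(1-|k|/B)_+$ and
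$$\Phi=\sum w_kW_k\otimes C_k,\qquad \Psi=\sum w_kW_k\otimes W_k .$$
These matrices are symmetric, and their norms $\mu_B,\nu_B$ tend to $\mu,\nu$. Finally, let
$$\|T\|_2^2=\iint|T|^2,\qquad V=\iint T(x,y)\otimes g(x)g(y)^T\,dx\,dy .$$
By Bessel's inequality, $|V|\le\|T\|_2$.

**Lemma 1.** Under $H_0$, $E\|T\|_2^2=o(\mu_0^{2L})$. If $\mu>\mu_0$, then uniformly on $\mathcal F_M(G)$
$$E|V-\Phi^L|^2=o(\mu_B^{2L}),\qquad E\|T\|_2^2\le c\mu_B^{2L}.$$

**Proof.** First suppose that the densities belong to $\mathcal F_M(G)$. Given the chain, $Y_t(x)$ has mean $\varphi_{\xi_t}^Tg(x)$, and its covariance with $Y_t(x')$ is
$$M\,\mathrm I_{[x=x']}f_{\xi_t}(x)-f_{\xi_t}(x)f_{\xi_t}(x').$$
Hence
$$EA_b(x,y)=(I\otimes g(x))^T\,\Phi\,(I\otimes g(y)). \tag{6}$$
In the covariance tensor of $A_b(x,y)$ and $A_b(x',y')$, collect the terms by the number of factors $M\,\mathrm I$ they contain. There are three types.

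- Type 0 is a term bounded by $c$.
- Type 1 comprises four terms bounded by $cM/B$. Each requires a specified cell of $(x,y)$ to equal a specified cell of $(x',y')$.
- Type 2 is $(M^2/B)\sum_kw_kp_k(x,y)\,W_k\otimes W_k$ if $(x',y')=(x,y)$, and the same expression with $W_k\otimes W_k^T$ if $(x',y')=(y,x)$.

Consider the expected product for two paths. Every common block contributes either the product of the means or one of these covariance terms. In the latter case we say that the two edges form a *link* of the corresponding type. A *pattern* specifies the links, their terms, and all coincidences of cells between the paths.

The common cells, joined by links of type 2, form common subpaths, which we call *knots*. A knot of length $\ell\ge0$ has $\ell+1$ cells. Every link of type 1 is attached to an end of a knot, and a knot has at most two such links. Let $m_0$ be the number of links of type 0, and let $m$ be $m_0$ plus the number of knots. We claim that a pattern contributes to $\mu_B^{-2L}E|V|^2$ at most
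$$c^{m+1}N^{-m_0}\prod_{\text{knots}}\frac{q^\ell}M,\qquad q=\frac{M\nu_B}{NB\mu_B^2}\to\frac\nu{\kappa\mu^2}<1, \tag{7}$$
in absolute value.

Mark the ends of the paths, the ends of linked edges, and the common cells. They cut the unlinked edges into at most $c(m+1)$ runs. Fix the matrix indices at the ends of the runs, the knots, and the links of types 0 and 1. There are at most $c^{m+1}$ choices, and for each choice the summand is a product of scalar factors.

Now fix the marked cells. The other cells form a sample without replacement. It can be drawn by choosing disjoint random groups of $\lfloor M/(4L)\rfloor$ cells and then one uniform cell in each group. By Hoeffding's inequality for sampling without replacement, outside an event of probability $\exp(-M^{1/3})$ the mean of $gg^T$ over every group is within $M^{-1/4}$ of $I$. Given such groups, the runs are averaged independently. By (6), a run of $j$ edges gives at most
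$$c\mu_B^j(1+M^{-1/4})^j\le c\mu_B^j .$$
The exceptional event gives at most $c^L\exp(-M^{1/3})$, which is negligible because $L=O(\log M)$.

Next take absolute values and allow the marked cells to coincide. The $p_k$ are nonnegative and have uniform marginals. The average over the cells of a knot is therefore at most $(M^2/B)^\ell$ times
$$\sum_{k_1,\dots,k_\ell}w_{k_1}\cdots w_{k_\ell}|W_{k_1}\cdots W_{k_\ell}|^2=\langle \operatorname{vec}I,\Psi^\ell\operatorname{vec}I\rangle\le d\nu_B^\ell .$$
Finally, the normalization in (5) leaves a factor $1/M$ for each common cell and a factor $1/N$ for each link. Since $M/(NB)$ is bounded, (7) follows.

A knot of given length, together with its links of type 1, can be placed in at most $cL^2$ ways. The same holds for a link of type 0. Thus the sum of (7) over patterns with $m\ge1$ is at most
$$c\Big[\exp\Big(\frac{cL^2}N+\frac{cL^2}{M(1-q)}\Big)-1\Big]=o(1). \tag{8}$$
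Only patterns with a link contribute to the variance of $V$, so this variance is $o(\mu_B^{2L})$. The argument with random groups, applied to one path, gives $EV=\Phi^L+o(\mu_B^L)$.

In $E\|T\|_2^2$ the two paths have the same first cell and the same last cell, and (7) is multiplied by $M^2$. If these two cells lie in different knots, the positions of those knots are fixed, and together they contribute at most $c(1-q)^{-2}$. The remaining knots and links are summed as in (8). If the two cells lie in one knot, the contribution is at most $cMq^L=o(1)$. This proves the second bound.

Under $H_0$ the same calculation applies with $g=0$, $p_k=1$, and $\mu_0$ in place of $\mu_B$. Now every edge must be linked. Patterns with a link of type 0, or with a knot other than the end knots, give $o(1)$ by (8). In the other patterns the end knots have total length at least $L-4$. They give at most $cLq^{L-4}+cMq^L=o(1)$. ∎

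**Proof of Theorem 1.** Take $W_k=C_k$, so that $\mu=\nu=\Lambda$, and choose $\mu_0\in(\sqrt{\Lambda/\kappa},\Lambda)$. Since $\Phi$ is symmetric, $|\Phi^L|\ge\mu_B^L$. By Lemma 1, the test that rejects $H_0$ when $\|T\|_2\ge\mu_0^L$ has vanishing errors.

Let $\Gamma_y$ be independent matrices with independent standard normal entries, and put
$$h(x)=M^{-1/2}\sum_y\operatorname{tr}\big(T(x,y)\Gamma_y\big).$$
Given the data, $E\int h^2=\|T\|_2^2$. The vector $\int hg$ is centred normal, and its mean square is at least $|V|^2$ by Bessel's inequality. Lemma 1 and Markov's inequality now give $|\int hg|\ge c(\varepsilon)\|h\|_2$ with probability at least $1-\varepsilon-o(1)$. The $\varphi_j$ span $R^d$, so $\hat h=h/\|h\|_2$ separates the densities.

For the computation we use colour coding [17], as in [16]. Colour the cells at random with $L+1$ colours and the blocks with $L$ other colours. A given path has all its colours different with probability $u\ge e^{-2L-1}$. Restrict (5) to such paths and divide by $u$. The result is an unbiased estimate of $T$. Recursion over the sets of used colours computes it in $4^LM^{O(1)}$ operations.

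Its mean square norm is at most $c^L$. To see this, repeat the count of patterns, bounding every factor (6) by a constant. The average $\tilde T$ of polynomially many independent copies therefore satisfies $E\|\tilde T-T\|_2^2=o(\mu_0^{2L})$, and it can replace $T$ above. ∎

**Proof of Corollary 1.** List all finitely supported rational weights $W$, of all dimensions and with $\nu>0$, together with all rational $\mu_0>\sqrt{\nu/\kappa}$. Each pair gives a test whose size tends to zero. Reject $H_0$ if one of the first $j_M$ tests does, where $j_M\to\infty$ so slowly that the total size still tends to zero. If $\kappa\Lambda>1$, a listed pair with $W$ close to $C$ satisfies $\mu>\mu_0$, and Lemma 1 applies. ∎

The proof of Theorem 2 uses the second moment method, as in [11, 18, 19].

**Proof of Theorem 2.** Let $D_g$ be the likelihood ratio of the model (1) to $H_0$. For two functions $g,g'$ put $R=\int gg'^T$, so that $\|R\|\le1$. With $\xi'$ an independent copy of the chain,
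$$E_0D_gD_{g'}=E\prod_{t=1}^n(1+v_t),\qquad v_t=\varphi_{\xi_t}^TR\,\varphi_{\xi'_t}. \tag{9}$$
In each case we find $\theta<\theta'<1$ and a prior on the class such that, for large $M$ and independent $g,g'$ drawn from it,
$$E_0D_gD_{g'}\le2e^{\theta M|R|^2/2},\qquad Ee^{\theta'M|R|^2/2}\le c. \tag{10}$$

a) Here $Ev_t=0$ and $|v_t|\le\gamma\|R\|$. The matrix $P\otimes P$ is regular, so the Perron eigenvalue and eigenvector of $(P\otimes P)\operatorname{diag}(1+v)$ are analytic near $v=0$. For small $\gamma_0$ the entries of the eigenvector differ by a factor of at most 2. Hence (9) is at most twice the $n$-th power of the eigenvalue. By the second-order perturbation formula, the eigenvalue equals
$$1+\sum_{k\ge1}Ev_0v_k+O(\max|v|^3)\le1+\tfrac12(\Lambda+K\gamma^3)|R|^2,$$
because $Ev_0v_k=\langle R,C_kRC_k^T\rangle$ is even in $k$. This gives the first inequality in (10) for some $\theta<1$.

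Choose $\varepsilon<1/2$ and $\theta<\theta'<1-\varepsilon$. Let $z(x)$ be independent uniform elements of $\{\pm1\}^d$, one for each cell. Denote their empirical mean and covariance by $\bar z$ and $S$. Condition on the event $S\ge(1-\varepsilon)I$, whose probability tends to 1, and put $g=S^{-1/2}(z-\bar z)$. For $\gamma_0\le1/(8r)$, formula (1) then gives a member of $\mathcal F_M(G)$.

Since $\int g'=0$, we have $M|R|^2\le|F|^2/(1-\varepsilon)$, where $F=\sqrt M\int zg'^T$. For fixed $g'$ and unconditioned $z$, every matrix $A$ satisfies $Ee^{\langle A,F\rangle}\le e^{|A|^2/2}$. Integration over a normal $A$ gives $Ee^{t|F|^2/2}\le(1-t)^{-d^2/2}$ for $0\le t<1$. The second inequality in (10) follows.

b) Now $\xi_t\xi_t'$ is a symmetric chain with correlation $\lambda^2$. Put $v=\delta^2R$. Then (9) is the upper left entry of the $n$-th power of the positive semidefinite matrix
$$\begin{pmatrix}1&|\lambda|v\\|\lambda|v&\lambda^2\end{pmatrix}.$$
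Its largest eigenvalue $x\ge1$ satisfies $(x-1)(x-\lambda^2)=\lambda^2v^2$. Hence $x\le1+\Lambda R^2/2$, which gives the first inequality.

Take the uniform prior on $\mathcal H_M$ and write $M=2m$. Then $R=(2i-m)/m$ with probability $\binom mi^2/\binom{2m}m$. For $2i+1\ge m$,
$$\binom m{i+1}\Big/\binom mi\le\exp\Big(-\frac{2(2i+1-m)}{m+1}\Big).$$
Thus this probability is at most $cm^{-1/2}\exp(-m^2R^2/(m+1))$. The second inequality follows for every $\theta'<1$.

By (10), the likelihood ratio of the mixture has bounded second moment under $H_0$. A test of size $\alpha$ therefore has average power at most $c\sqrt\alpha$, which proves the first assertion. For any $\hat h$, the Cauchy–Schwarz inequality gives, under the prior,
$$E\Big|\int\hat hg\Big|^2\le E_0\big\|E_g[D_g\,g(x)^Tg(y)]\big\|_{L_2(dx\,dy)}\le\Big(E_{g,g'}\big[|R|^2E_0D_gD_{g'}\big]\Big)^{1/2}.$$
By (10) the right side is $O(M^{-1/2})$. ∎

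Corollary 2 follows from Theorems 1 and 2, since $\Lambda$ is proportional to $\delta^4$ and $\gamma^3$ to $\delta^6$.

Some restriction in Theorem 2 is necessary, as it is for graphs [18]. Take $\pi=(p,1-p)$, $P=\frac14I+\frac34\mathbf 1\pi^T$, densities with disjoint supports, and integer $pM$. Then $\Lambda=2/15$. The class has at most $e^{M\mathcal E}$ members, where $\mathcal E$ is the entropy of $\pi$. Under the alternative $g$, $n^{-1}\log D_g$ tends to the mutual information $\mathcal I$ of $\xi_0$ and $\xi_1$. By Markov's inequality under $H_0$, the statistic $\max_gD_g$ detects the dependence if $\kappa\mathcal I>\mathcal E$. Since $\mathcal I/\mathcal E\to1/4$ as $p\to0$, the value $\kappa=5$ suffices for small $p$, although $5\Lambda<1$.

Theorem 3 requires two lemmas. The first follows the scheme of Q. Yu and Y. Polyanskiy [15], and inequality (12) goes back to [20].

The operation $\circ$ has the following meaning. Suppose that two conditionally independent symmetric observations of a fair sign give absolute posterior means $a$ and $b$. Together they give $a\circ b$. In particular, the operation is commutative and associative. Passing the sign through independent noise with correlation $\theta$ multiplies the absolute posterior mean by $|\theta|$.

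**Lemma 2.** The limit $Z_*$ exists, and it is nonzero if and only if $\kappa\Lambda>1$. In that case $Q^k(Z)\to Z_*$ for every nonzero $Z$, and $\alpha(\kappa)=EH(Z_*)$ is left continuous in $\kappa$.

**Proof.** For $t\in[0,1]$ put $\beta_Z(t)=E\max(Z,t)=E(Z\circ t)$. Write $Z\preceq Z'$ if $\beta_Z\le\beta_{Z'}$. Uniform convergence of these functions is equivalent to convergence in law. By associativity,
$$\beta_{Z\circ U}(t)=E\beta_Z(U\circ t).$$
Hence $\circ$, $H$ and $Q$ preserve the order, and $H,Q$ increase with $\kappa$. Since $(a+b)(1-ab)\ge|a-b|(1+ab)$, direct calculation gives
$$2\beta_{\theta(a\circ b)}(t)=\max\{2\theta\max(a,b),\ 2t,\ \theta(a+b)+t(1-ab)\},\qquad 0<\theta\le1. \tag{11}$$
In particular, $H$ and $Q$ are jointly continuous in the argument and in $\kappa$. The iterates $Q^k(1)$ decrease, so they converge to a fixed point $Z_*$.

For $ab<1$ we have $E(a\circ b)^2=(a^2+b^2-2a^2b^2)/(1-a^2b^2)$. Thus
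$$a^2+b^2-2a^2b^2\le E(a\circ b)^2\le a^2+b^2,$$
and the upper inequality is strict if $ab>0$. With $v=EZ^2$ and $\rho=\lambda^2(1+2\kappa\delta^4)$, it follows that
$$\rho v-cv^2\le EQ(Z)^2\le\rho v,$$
where the upper inequality is strict if $\lambda v\ne0$. Hence $Z_*=0$ for $\rho\le1$. For $\rho>1$ the positive numbers $E[Q^k(1)^2]$ cannot tend to zero. The condition $\rho>1$ is the same as $\kappa\Lambda>1$. Assume it from now on, and write $l=|\lambda|$.

Replacing $ab$ by $\theta^2ab$ in (11) gives $2\beta_{\theta a\circ\theta b}(t)$. Therefore
$$\theta(a\circ b)\preceq\theta a\circ\theta b. \tag{12}$$
For $\theta<1$ the inequality is strict at every $t$ lying strictly between the two values of $\theta a\circ\theta b$. By (12), $H(\theta Z_*)\succeq\theta H(Z_*)$ and $Q(\theta Z_*)\succeq\theta Z_*$.

We next find the supports. Since $\Pr(\eta=0)>0$, the support of $Z_*$ is mapped into itself by multiplication by $l$. So it contains 0 and arbitrarily small positive numbers. The larger value of $a\circ b$ is $\tanh(\operatorname{artanh}a+\operatorname{artanh}b)$, and $\eta$ is unbounded. Consequently $H(\theta Z_*)$ has support $[0,1]$ for every $\theta\in(0,1]$.

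Let $z$ be the maximum of the support of $Z_*$, and let $[0,y]$ be the largest interval of this form contained in the support. The equation $Z_*=Q(Z_*)$ gives $z=\psi(z)$ and $y\ge\psi(y)$, where $\psi(y)=(ly+\delta)/(1+l\delta y)$. The function $\psi$ is concave and $\psi(0)>0$, so $y=z$.

Fix $\theta\in(0,1)$ and $t\in(0,\theta z]$. The independent pair $(a,b)=(lZ_*,\delta H(Z_*))$ has support $[0,lz]\times[0,\delta]$. At the upper corner, the larger value of $\theta a\circ\theta b$ exceeds $\theta z$. Moving towards the origin, we find an open set on which $t$ lies strictly between the two values. Hence $\beta_{Q(\theta Z_*)}(t)>\beta_{\theta Z_*}(t)$.

A second iteration gives strictness at $t=0$ as well. Indeed, since $H(\theta Z_*)$ has full support,
$$EQ^2(\theta Z_*)\ge E\beta_{lQ(\theta Z_*)}\big(\delta H(\theta Z_*)\big)>E\beta_{l\theta Z_*}\big(\delta H(\theta Z_*)\big)=EQ(\theta Z_*)\ge\theta EZ_* .$$
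Thus $\beta_{Q^2(\theta Z_*)}>\beta_{\theta Z_*}$ on the closed interval $[0,\theta z]$. Also $\beta_{\theta_2Z_*}(t)$ has the least possible value $t$ when $t\ge\theta_2z$. By continuity,
$$Q^2(\theta_1Z_*)\succeq\theta_2Z_*\quad\text{for all }\theta_1,\theta_2\text{ close enough to }\theta. \tag{13}$$

Let $Z\ne0$. By Jensen's inequality, $Z\succeq EZ\succeq(EZ)Z_*$. Consider the supremum of those $\theta\le1$ for which $Q^k(Z)\succeq\theta Z_*$ for some $k$, and hence for all larger $k$. It is positive, and by (13) it equals 1. Since $Q^k(Z)\preceq Q^k(1)$, we obtain $Q^k(Z)\to Z_*$.

Finally, fix $\kappa''\in(1/\Lambda,\kappa)$ and let $\theta_0>0$ be the mean of the fixed point at $\kappa''$. For $\kappa''<\kappa'<\kappa$, monotonicity gives
$$EH_{\kappa'}\big(Q_{\kappa'}^k(\theta_0)\big)\le\alpha(\kappa')\le\alpha(\kappa).$$
Let $\kappa'\uparrow\kappa$ and then $k\to\infty$. ∎

Consider the graph whose vertices are the cells and the times, with edges $\{t,t+1\}$ and $\{t,X_t\}$. Give the vertices the signs $\sigma(x)$ and $\xi_t$. Starting from a cell $x$, let generation 0 consist of the times $t\pm1$ with $X_t=x$. The offspring of a time $s$ are the next time in the same direction and the times $t\pm1$ for all other visits $t$ to the cell $X_s$. The neighbourhood of depth $k$ contains everything met up to generation $k$. The times of generation $k$ are its leaves, and their cells are not included.

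In the corresponding random tree, each cell has an independent Poisson$(\kappa)$ number of new visits. Signs propagate independently along the edges, with correlation $\lambda$ between two times and $\delta$ between a time and a cell. Suppose that the root sign is fair and each leaf sign is seen through independent noise with correlation $\theta$. By Definition 4, the absolute posterior mean of the root sign has the law of $H(Q^k(\theta))$.

**Lemma 3.** Uniformly on $\mathcal H_M$, the signed neighbourhoods of fixed depth of a fixed number of distinct cells converge in variation to independent trees with the given root signs. The same holds when the cells of the leaves are included.

**Proof.** Put $\zeta_t=\sigma(X_t)$. The sequence $\zeta$ is obtained by multiplying $\xi$ by independent signs with mean $\delta$. So $(\xi_t,\zeta_t)$ is ergodic, and its law does not depend on $M$ or $\sigma$. Given this sequence, the $X_t$ are independent and uniform on the $M/2$ cells with sign $\zeta_t$.

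Explore the neighbourhoods one cell at a time. After boundedly many steps, the unexposed times with $\zeta_t=\sigma(x)$ visit the current cell $x$ independently, each with probability $(2+o(1))/M$. By the ergodic theorem, a configuration $w$ of $(\xi,\zeta)$ in a window of radius $k+1$ occurs $(\Pr(w)+o(1))n$ times. For configurations whose central value of $\zeta$ is $\sigma(x)$, the numbers of visits are therefore asymptotically independent Poisson variables with means $2\kappa\Pr(w)$. This is the law of the tree.

A new window meets an earlier window or an end of the sample with probability $O(1/M)$. The same bound holds for the repetition of an exposed cell. Since the limiting trees are finite, the lemma follows. ∎

**Proof of Theorem 3.** By Lemma 2 it remains to prove (4) and to construct the estimate.

For the lower bound, take the uniform prior on $\mathcal H_M$. Average $(\hat f_+-\hat f_-)/(2\delta)$ over the cells and truncate it to $[-1,1]$. The resulting function $\hat\sigma$ satisfies
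$$J\ge\delta\Big(1-\Big|\int\hat\sigma\sigma\Big|\Big), \tag{14}$$
with equality when $\hat f_\pm=1\pm\delta\hat\sigma$.

Fix cells $x\ne y$ and their neighbourhoods of depth $k$. Reveal the sample and all signs, except those of the unvisited cells and of the non-leaf vertices of these neighbourhoods. The posterior law of $(\sigma,\xi)$ is proportional to
$$\Pr(\xi)\prod_t\big(1+\delta\xi_t\sigma(X_t)\big)$$
on the set $\int\sigma=0$. When the neighbourhoods are disjoint trees, the conditional law of their signs is thus the product of the two tree posteriors, weighted by a binomial coefficient. This coefficient counts the balanced completions on the unvisited cells.

In probability, there are $(e^{-\kappa}+o(1))M$ unvisited cells, and their signs sum to $o(M)$. A bounded change of this sum changes the coefficient by a factor $1+o(1)$. By Lemma 3, the expected absolute conditional mean of $\sigma(x)\sigma(y)$ tends to $[EH(Q^k(1))]^2$. Averaging over $x$ and $y$ gives
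$$E\Big(\int\hat\sigma\sigma\Big)^2\le\big[EH(Q^k(1))\big]^2+o(1).$$
Letting $k\to\infty$ and using (14) proves the lower bound.

If $\kappa\Lambda\le1$, the trivial estimate attains this bound. Otherwise we improve a rough estimate locally, as in [14]. A short part of the sample is reserved to produce nearly independent evidence about the cells.

Choose $\kappa'\in(1/\Lambda,\kappa)$ and $\varepsilon>0$. Apply Theorem 1 to the first $\lfloor\kappa'M\rfloor$ observations. With probability at least $1-\varepsilon-o(1)$ it gives $|\int\hat h\sigma|\ge c_0>0$. Truncate $\hat h$ at $\pm2/c_0$, subtract its mean, and multiply by $c_0/4$. We obtain a function $h$ with $|h|\le1$ and $\int h=0$. On the same event, $\omega=\int h\sigma$ satisfies $|\omega|\ge c_1=c_0^2/8$.

Over the remaining observations, the average of $h(X_t)h(X_{t+1})$ is $\lambda\delta^2\omega^2+o(1)$ in probability. This gives a consistent estimate $\hat\omega\ge0$ of $|\omega|$. For each cell $x$, choose at random a visit $t<n$ in the remaining part, and draw a sign $S_x$ with mean
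$$\frac{c_1}{\max(c_1,\hat\omega)}\,h(X_{t+1}).$$
If there is no such visit, draw a fair sign.

The mean of $h$ over the cells with sign $\pm1$ is $\pm\omega$, and $E(\zeta_{t+1}\mid\zeta_t)=\lambda\delta^2\zeta_t$. The proof of Lemma 3 applies from either initial state of the chain. Hence, given the first part and on the event $|\omega|\ge c_1$, any fixed number of the $S_x$ are asymptotically independent, uniformly in $h$ and in the cells. Their limiting means are
$$\operatorname{sign}(\lambda\omega)\,\theta_1\sigma(x),\qquad\theta_1=(1-e^{\kappa'-\kappa})|\lambda|\delta^2c_1>0 .$$
Apart from one common sign, this limiting law does not depend on the first part.

For each $x$, take its neighbourhood of depth $k$ in the first part. If it is not a tree, put $\hat\sigma(x)=0$. Otherwise regard $S_{X_t}$ at each leaf $t$ as an observation of $\xi_t$ with correlation $\delta\theta_1$, and let $\hat\sigma(x)$ be the sign of the tree posterior mean. This rule takes polynomial time. It is odd in $S$, so the common sign only changes $\hat\sigma$ to $-\hat\sigma$. By Lemma 3,
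$$\liminf_{M\to\infty}\ \inf_{\mathcal H_M}E\Big|\int\hat\sigma\sigma\Big|\ge EH_{\kappa'}\big(Q^k_{\kappa'}(\delta\theta_1)\big)-\varepsilon .$$
By Lemma 2 the right side tends to $\alpha(\kappa')-\varepsilon$ as $k\to\infty$, and $\alpha(\kappa')\to\alpha(\kappa)$ as $\kappa'\uparrow\kappa$. The equality in (14) completes the proof. ∎

**Proof of Corollary 3.** The trivial estimate has loss $\delta\int|g|\le\delta$, with equality on $\mathcal H_M$. For $\kappa\Lambda\le1$ it is asymptotically minimax by Theorem 3.

For $\kappa\Lambda>1$, Theorem 1 gives $E|\int\hat hg|\ge c$ on $\mathcal F_M(G)$ for large $M$. The estimates $1\pm c\delta\hat h$ then satisfy
$$EJ^2\le\delta^2\Big(1-2cE\Big|\int\hat hg\Big|+c^2\Big)\le\delta^2(1-c^2).\qquad∎$$

Thus, for two symmetric states and a known marginal, $2n\delta^4\lambda^2/(1-\lambda^2)$ is asymptotically the critical number of cells for separating the conditional densities. The exact threshold for a general chain with well separated densities, and the effect of an unknown marginal density, are not determined here.
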